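# Weak convergence of a hybrid algorithm beyond inverse-strong monotonicity in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hao proved the weak convergence of a hybrid algorithm for a generalized equilibrium problem, a variational inequality, and the fixed point problem of an asymptotically strict pseudocontraction, and asked whether inverse-strong monotonicity can be relaxed. We prove that the same algorithm converges weakly for monotone hemicontinuous mappings that satisfy the inverse-strong monotonicity inequality only at one common solution, and only up to an arbitrarily small error. The step sizes must obey explicit summability and comparability conditions, and such step sizes always exist. Gradients of Fréchet differentiable convex functions of at most quadratic growth are covered. For inverse monotone mappings of Hölder order $\nu\in(0,1)$, with a nonincreasing step size $r_n$ and the other two step sizes equal to $r_n^2$, convergence holds for all problems if and only if $\sum r_n^2=\infty$ and $\sum r_n^{2/(1-\nu)}<\infty$.

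**Keywords:** equilibrium problem; variational inequality; asymptotically strict pseudocontraction; forward-backward splitting; vanishing step size

## 1 Introduction

Equilibrium problems and monotone variational inequalities give a common language for convex minimization, saddle point problems and noncooperative games [1, 2]. A solution shared by several such problems is usually sought by composing a resolvent step, a projection step and a Mann step. Weak convergence theorems for the last two steps can be found in [3, 4]. Hao [5] combined all three in algorithm (3.1) below, which contains a monotone bifunction $F$, two mappings $A$ and $B$, and an asymptotically strict pseudocontraction $S$. In [5, Theorem 3.1], $A$ and $B$ are inverse-strongly monotone and the step sizes are bounded away from zero. The proof rests on the nonexpansivity of $I-r_nA$, and [5, Remark 3.2] asks whether the algorithm remains weakly convergent under a weaker assumption on $A$.

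Two ways of avoiding inverse-strong monotonicity are well established. The first changes the algorithm by adding an extragradient, correction or reflection step, or a line search [6–10]. These methods can treat skew mappings, which (3.1) cannot. Their analysis in infinite dimensions typically uses Lipschitz or uniform continuity. For instance, the recent theorem in [10] needs either uniform continuity on weakly compact sets or step sizes bounded away from zero. Uniform continuity is also assumed in the line search methods for gradients in [11, 12].

The second way keeps the plain forward step and uses square summable step sizes. It gives convergence of averages for general monotone problems [13], and convergence of the iterates for special classes of variational inequalities, such as paramonotone ones in finite dimensions [14, 15]. It does not answer Hao's question, because $F$ may be a rotation. The iterates then need the opposite condition $\sum r_n^2=\infty$ of Brézis and Lions [16], even when $A=0$.

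In this paper we answer the question by using step sizes that tend to zero but are not square summable. We attach to a monotone mapping $A$ a function $\omega_A(r)$ that measures the failure of inverse-strong monotonicity at one solution. If $A$ and $B$ are hemicontinuous and both functions tend to zero with $r$, then (3.1) converges weakly under explicit conditions on the step sizes, which can always be met. No Lipschitz or uniform continuity of $A$ or $B$ is assumed, although the hypothesis does force linear growth. The theorem contains [5, Theorem 3.1]. To our knowledge, it is new even for the forward-backward method with an arbitrary maximal monotone backward operator.

Section 2 introduces the class of mappings and collects the lemmas. Section 3 contains the convergence theorem and its corollaries, followed by an exact step size criterion for a Hölder class and two examples on the role of the hypotheses.

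## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For standard facts on maximal monotone operators we refer to [17].

A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. It is *paramonotone* if, in addition, equality implies $Ax=Ay$. It is *hemicontinuous* if its restriction to each segment in $C$ is weakly continuous. Consider the inequality
$$
\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^{1+1/\nu},\quad\forall x,y\in C, \tag{2.1}
$$
where $\alpha>0$. For $\nu=1$ it says that $A$ is *$\alpha$-inverse-strongly monotone*. For $0<\nu<1$ we say that $A$ is *inverse monotone of order $\nu$*. Such a mapping is monotone and $\nu$-Hölder continuous.

A mapping $S:C\to C$ is an *asymptotically $\kappa$-strict pseudocontraction* [18] with the sequence $\{k_n\}$ if $\kappa\in[0,1)$, $1\le k_n\to1$, and
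$$
\|S^nx-S^ny\|^2\le k_n\|x-y\|^2+\kappa\|(I-S^n)x-(I-S^n)y\|^2,\quad\forall x,y\in C,\ n\ge1.
$$
Its fixed point set is written $F(S)$.

For a bifunction $F:C\times C\to\mathbb R$ and mappings $A,B:C\to H$, put
$$
\begin{aligned}
\mathrm{EP}(F,A)&=\{x\in C:F(x,y)+\langle Ax,y-x\rangle\ge0,\ \forall y\in C\},\\
\mathrm{VI}(C,B)&=\{x\in C:\langle Bx,y-x\rangle\ge0,\ \forall y\in C\}.
\end{aligned}
$$
The usual assumptions on $F$ are the following, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Let $A:C\to H$ be monotone and fix $p\in C$. For $r>0$ define
$$
\omega_A(r)=\sup_{x\in C}\frac{\|Ax-Ap\|^2-r^{-1}\langle Ax-Ap,x-p\rangle}{1+\|x-p\|^2}\in[0,\infty]. \tag{2.2}
$$
This function is nondecreasing. We call $A$ *almost inverse-strongly monotone at $p$* if $\omega_A(r)\to0$ as $r\downarrow0$. This is a one-point relative of the uniform monotonicity of $A^{-1}$, which is studied in [19]. Allowing an additive error in a quadratic inequality is a device familiar from convex optimization [20].

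The proofs use the following lemmas.

**Lemma 2.1** [2, 21] *Let $F$ satisfy* (A1)–(A4). *For every $r>0$ and $x\in H$ there is a unique $z\in C$ such that $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$.*

As in [22], define
$$
M_Fx=\{v\in H:F(x,y)\ge\langle v,y-x\rangle,\ \forall y\in C\}\quad(x\in C),
$$
and $M_Fx=\emptyset$ for $x\notin C$. This operator is monotone by (A2), and maximal by Lemma 2.1 and Minty's theorem. If $A$ is monotone and hemicontinuous, the bifunction $F(x,y)+\langle Ax,y-x\rangle$ also satisfies (A1)–(A4), and its operator is $M_F+A$. Hence $M_F+A$ is maximal monotone. Its set of zeros is $\mathrm{EP}(F,A)$.

**Lemma 2.2** [4] *Let $S$ be an asymptotically $\kappa$-strict pseudocontraction. Then the powers $S^n$ have a common Lipschitz constant $L$. If $x_j\rightharpoonup w$ and $x_j-Sx_j\to0$, then $w\in F(S)$.*

*Proof* We recall the argument to make clear that only $k_n\to1$ is needed. Taking square roots in the definition shows that $L=(\sup_n\sqrt{k_n}+\sqrt\kappa)/(1-\sqrt\kappa)$ works. Hence $x_j-S^mx_j\to0$ for each $m$. With $\ell=\limsup_j\|x_j-w\|^2$, we get
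$$
\ell+\|w-S^mw\|^2=\limsup_j\|S^mx_j-S^mw\|^2\le k_m\ell+\kappa\|w-S^mw\|^2.
$$
Thus $S^mw\to w$, and the continuity of $S$ gives $Sw=w$. □

**Lemma 2.3** [17, Chapter 5] *Let $a_n,b_n,c_n,D_n\ge0$ satisfy $a_{n+1}\le(1+b_n)a_n-D_n+c_n$, where $\sum b_n<\infty$ and $\sum c_n<\infty$. Then $\lim a_n$ exists and $\sum D_n<\infty$.*

**Lemma 2.4** *Let $A$ be monotone and almost inverse-strongly monotone at $p$.*

(a) *There is $K$ with $\|Ax-Ap\|^2\le K(1+\|x-p\|^2)$ on $C$. In particular, $\omega_A$ is bounded and $A$ is bounded on bounded sets.*

(b) *If $\{x_j\}\subset C$ is bounded and $\langle Ax_j-Ap,x_j-p\rangle\to0$, then $Ax_j\to Ap$.*

*Proof* For (a), choose $r$ with $\omega_A(r)\le1$ and use
$$
r^{-1}\langle Ax-Ap,x-p\rangle\le\tfrac12\|Ax-Ap\|^2+\tfrac1{2r^2}\|x-p\|^2.
$$
For (b), note that $\limsup_j\|Ax_j-Ap\|^2\le\omega_A(r)\sup_j(1+\|x_j-p\|^2)$ for every $r>0$. □

**Lemma 2.5** *In each of the following cases, $A:C\to H$ is monotone, hemicontinuous, and almost inverse-strongly monotone at $p\in C$.*

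(a) *$A$ is $\alpha$-inverse-strongly monotone. Here $\omega_A(r)=0$ for $r\le\alpha$.*

(b) *$A$ satisfies* (2.1) *with $0<\nu<1$. Here $\omega_A(r)\le(r/\alpha)^{2\nu/(1-\nu)}$. This case includes every $\nu$-Hölder continuous gradient of a convex function on $H$.*

(c) *$A=\nabla f$, where $f:H\to\mathbb R$ is convex, continuous, Gâteaux differentiable on $H$ and Fréchet differentiable at $p$, and $f(x)\le K(1+\|x\|^2)$ for some $K$.*

(d) *$C$ is compact and $A$ is continuous and paramonotone.*

*Proof* Monotonicity and hemicontinuity are standard in all four cases, and (a) is immediate. In (b), the numerator in (2.2) can be positive only if $\|Ax-Ap\|<(r/\alpha)^{\nu/(1-\nu)}$. This gives the stated bound.

For a gradient, put $h(y)=f(p+y)-f(p)-\langle\nabla f(p),y\rangle\ge0$ and $g=\nabla f(x)-\nabla f(p)$. Since $g=\nabla h(x-p)$, convexity gives
$$
\langle g,x-p\rangle\ge\langle g,y\rangle-h(y),\quad\forall y\in H.
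$$
We apply this with $y$ a nonnegative multiple of $g$. If $\nabla f$ is $\nu$-Hölder continuous with constant $K$, then $h(y)\le K\|y\|^{1+\nu}$. The choice $K\|y\|^\nu=\|g\|/2$ yields (2.1), since $p$ is arbitrary.

In case (c), for each $\varepsilon>0$ there is $K_\varepsilon>0$ with $h(y)\le\varepsilon\|y\|+K_\varepsilon\|y\|^2$ on $H$. Hence $\langle g,x-p\rangle\ge(\|g\|-\varepsilon)_+^2/(4K_\varepsilon)$, and so
$$
\|g\|^2\le8K_\varepsilon\langle g,x-p\rangle+2\varepsilon^2.
$$
Thus $\omega_A(r)\le2\varepsilon^2$ for $r\le1/(8K_\varepsilon)$.

If (d) failed, there would be $\varepsilon>0$ and $x_j\in C$ with $\|Ax_j-Ap\|^2\ge\varepsilon+j\langle Ax_j-Ap,x_j-p\rangle$. A cluster point $x$ would satisfy $\langle Ax-Ap,x-p\rangle=0$ and $Ax\ne Ap$, contradicting paramonotonicity. □

## 3 Main results

**Theorem 3.1** *Let $F:C\times C\to\mathbb R$ satisfy* (A1)–(A4), *let $A,B:C\to H$ be monotone and hemicontinuous, and let $S:C\to C$ be an asymptotically $\kappa$-strict pseudocontraction with the sequence $\{k_n\}$. Suppose that $\Omega=F(S)\cap\mathrm{VI}(C,B)\cap\mathrm{EP}(F,A)$ contains a point $p$ at which both $A$ and $B$ are almost inverse-strongly monotone. Take $\alpha_n,\alpha_n',\alpha_n'',\beta_n\in[0,1]$, $r_n,s_n>0$, and a bounded sequence $\{e_n\}\subset C$. Define*
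$$
\begin{cases}
x_1\in C,\\
z_n\in C,\quad F(z_n,z)+\langle Ax_n,z-z_n\rangle+\frac1{r_n}\langle z-z_n,z_n-x_n\rangle\ge0,\quad\forall z\in C,\\
y_n=P_C(z_n-s_nBz_n),\\
x_{n+1}=\alpha_nx_n+\alpha_n'\big(\beta_ny_n+(1-\beta_n)S^ny_n\big)+\alpha_n''e_n.
\end{cases} \tag{3.1}
$$
*For $n\ge2$ put $\sigma_n=\min\{r_n^2,\,s_n,\,1-\beta_{n-1},\,1-\beta_n\}$, and suppose that:*

(a) *$\alpha_n+\alpha_n'+\alpha_n''=1$, $\inf_n\alpha_n'>0$ and $\sum\alpha_n''<\infty$;*

(b) *$\beta_n\ge\kappa$ for large $n$, $\liminf_n(\alpha_n+\beta_n-\kappa)>0$ and $\sum(1-\beta_n)(k_n-1)<\infty$;*

(c) *$\sum\big[r_n^2\,\omega_A\big(\tfrac{r_n}{2\theta}\big)+s_n^2\,\omega_B\big(\tfrac{s_n}{2\theta}\big)\big]<\infty$ for some $\theta\in(0,1)$;*

(d) *$\sum\sigma_n=\infty$;*

(e) *$s_n+(1-\beta_n)=O(\sigma_n)$.*

*Then $\{x_n\}$ converges weakly to a point of $\Omega$. If the closed bounded subsets of $C$ are compact, then* (e) *may be omitted and the convergence is strong.*

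*Proof* Write $M=M_F$, $t_n=1-\beta_n$, $w_n=\beta_ny_n+t_nS^ny_n$, and
$$
u_n=x_n-z_n,\qquad v_n=z_n-y_n,\qquad d_n=\|S^ny_n-y_n\|.
$$
We consider only indices so large that $\beta_n\ge\kappa$ and $\alpha_n+\beta_n-\kappa\ge c_0$ for a fixed $c_0>0$. The letter $K$ denotes constants that may change from line to line. They never depend on the indices or on the number $\eta$ used below. The definition of $z_n$ reads
$$
u_n/r_n-Ax_n\in Mz_n. \tag{3.2}
$$

*Step 1. We show that $\{x_n\}$ is bounded and derive summability estimates.*

Let $q\in\mathrm{EP}(F,A)$. Since $-Aq\in Mq$, (3.2) gives $\langle u_n,z_n-q\rangle\ge r_n\langle Ax_n-Aq,z_n-q\rangle$. Together with $\|z_n-q\|^2=\|x_n-q\|^2-\|u_n\|^2-2\langle u_n,z_n-q\rangle$, this yields
$$
\begin{aligned}
\|z_n-q\|^2\le{}&\|x_n-q\|^2-\|u_n\|^2+2r_n\langle Ax_n-Aq,u_n\rangle\\
&-2r_n\langle Ax_n-Aq,x_n-q\rangle.
\end{aligned} \tag{3.3}
$$
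For $q\in\mathrm{VI}(C,B)$, the projection inequality $\langle v_n-s_nBz_n,y_n-q\rangle\ge0$ similarly gives
$$
\begin{aligned}
\|y_n-q\|^2\le{}&\|z_n-q\|^2-\|v_n\|^2+2s_n\langle Bz_n-Bq,v_n\rangle\\
&-2s_n\langle Bz_n-Bq,z_n-q\rangle-2s_n\langle Bq,y_n-q\rangle.
\end{aligned} \tag{3.4}
$$
For $q\in F(S)$, expanding the squared norms of convex combinations gives
$$
\|w_n-q\|^2\le\big(1+t_n(k_n-1)\big)\|y_n-q\|^2-t_n(\beta_n-\kappa)d_n^2 \tag{3.5}
$$
and
$$
\begin{aligned}
\|x_{n+1}-q\|^2\le{}&\alpha_n\|x_n-q\|^2+\alpha_n'\|w_n-q\|^2+\alpha_n''\|e_n-q\|^2\\
&-\alpha_n\alpha_n'\|x_n-w_n\|^2.
\end{aligned} \tag{3.6}
$$

Now take $q=p$. Put $\varphi(x)=1+\|x-p\|^2$, and introduce the nonnegative numbers
$$
f_n=\langle Ax_n-Ap,x_n-p\rangle,\quad g_n=\langle Bz_n-Bp,z_n-p\rangle,\quad h_n=\langle Bp,y_n-p\rangle.
$$
Let $\delta_n$ be the $n$th term of the series in (c). By (2.2),
$$
\begin{aligned}
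r_n^2\|Ax_n-Ap\|^2&\le2\theta r_nf_n+\delta_n\varphi(x_n),\\
s_n^2\|Bz_n-Bp\|^2&\le2\theta s_ng_n+\delta_n\varphi(z_n).
\end{aligned} \tag{3.7}
$$
Let $\tau=\sqrt\theta$. In (3.3) use
$$
2r_n\langle Ax_n-Ap,u_n\rangle\le\tau\|u_n\|^2+\tau^{-1}r_n^2\|Ax_n-Ap\|^2,
$$
and treat (3.4) in the same way. By (3.7),
$$
\begin{aligned}
\varphi(z_n)&\le(1+\delta_n/\tau)\varphi(x_n)-(1-\tau)(\|u_n\|^2+2r_nf_n),\\
\varphi(y_n)&\le(1+\delta_n/\tau)\varphi(z_n)-(1-\tau)(\|v_n\|^2+2s_ng_n)-2s_nh_n.
\end{aligned}
$$
Combining these with (3.5) and (3.6), we obtain
$$
\varphi(x_{n+1})\le(1+\delta_n/\tau)^2\big(1+t_n(k_n-1)\big)\varphi(x_n)-\alpha_n'D_n+\alpha_n''\varphi(e_n),
$$
where
$$
\begin{aligned}
D_n={}&(1-\tau)\big(\|u_n\|^2+\|v_n\|^2+2r_nf_n+2s_ng_n\big)+2s_nh_n\\
&+t_n(\beta_n-\kappa)d_n^2+\alpha_n\|x_n-w_n\|^2.
\end{aligned}
$$
By (a)–(c) and Lemma 2.3, $\{x_n\}$ is bounded and $\sum D_n<\infty$. The preceding inequalities and Lemmas 2.2 and 2.4 then show that $z_n$, $y_n$, $d_n$, $Ax_n$ and $Bz_n$ are bounded.

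Since $t_nd_n=\|w_n-y_n\|\le\|w_n-x_n\|+\|u_n\|+\|v_n\|$, we have $\sum\alpha_nt_n^2d_n^2<\infty$. Since $t_n+\beta_n-\kappa=1-\kappa$,
$$
\alpha_nt_n+\beta_n-\kappa\ge\max\{\alpha_n(1-\kappa),\ \beta_n-\kappa\}\ge\tfrac12(1-\kappa)c_0.
$$
Hence $\sum t_nd_n^2<\infty$. Using (3.7) once more, we arrive at
$$
\sum\big(\|u_n\|^2+\|v_n\|^2+s_n(g_n+h_n)+t_nd_n^2\big)<\infty, \tag{3.8}
$$
$$
\sum\big(r_n^2\|Ax_n-Ap\|^2+s_n^2\|Bz_n-Bp\|^2\big)<\infty. \tag{3.9}
$$
In particular, $u_n$, $v_n$, $w_n-y_n$ and $x_{n+1}-x_n$ tend to zero.

*Step 2. We show that $\lim_n\|x_n-q\|$ exists for every $q\in\Omega$.*

If $q\in\mathrm{EP}(F,A)$, the monotonicity of $M$ gives $\langle Aq-Ap,q-p\rangle\le0$. So $Aq=Ap$ by Lemma 2.4(b), applied to a constant sequence. Then (3.3) and the monotonicity of $A$ imply
$$
\|z_n-q\|^2\le\|x_n-q\|^2+r_n^2\|Ax_n-Ap\|^2,\quad\forall q\in\mathrm{EP}(F,A). \tag{3.10}
$$
Likewise, if $q\in\mathrm{VI}(C,B)$, then $Bq=Bp$, and (3.4) gives
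$$
\|y_n-q\|^2\le\|z_n-q\|^2+s_n^2\|Bz_n-Bp\|^2.
$$
The claim follows from these two inequalities, (3.5), (3.6), (3.9) and Lemma 2.3.

*Step 3. We identify the limit along indices with small residuals.*

Let $J=(I+M+A)^{-1}$ and $R(x)=\|x-Jx\|$. The mapping $J:H\to C$ is firmly nonexpansive, and its fixed point set is $\mathrm{EP}(F,A)$. Consequently:

- $R$ is $1$-Lipschitz continuous;
- $R(x)\le\|v\|$ whenever $v\in(M+A)x$, because $x=J(x+v)$;
- a weak limit of a sequence along which $R\to0$ lies in $\mathrm{EP}(F,A)$.

Put $\hat z_n=Jz_n$. This sequence is bounded, and $z_n-\hat z_n-A\hat z_n\in M\hat z_n$. By (3.2) and the monotonicity of $M$ and $A$,
$$
\begin{aligned}
R(z_n)^2&\le\langle u_n/r_n,z_n-\hat z_n\rangle-\langle Ax_n-A\hat z_n,x_n-\hat z_n\rangle+\langle Ax_n-A\hat z_n,u_n\rangle\\
&\le R(z_n)\|u_n\|/r_n+K\|u_n\|.
\end{aligned}
$$
Therefore
$$
R(z_n)^2\le\|u_n\|^2/r_n^2+K\|u_n\|. \tag{3.11}
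$$

Define $E_n=\|u_n\|^2/r_n^2+g_n+h_n+d_{n-1}^2+d_n^2$. By (3.8),
$$
\sum\sigma_nE_n<\infty. \tag{3.12}
$$
Let $m\to\infty$ along indices for which $E_m\to0$ and $x_m\rightharpoonup w$. Then also $z_m\rightharpoonup w$ and $y_m\rightharpoonup w$. We claim that $w\in\Omega$.

By (3.11), $w\in\mathrm{EP}(F,A)$. Since $g_m\to0$, Lemma 2.4(b) gives $Bz_m\to Bp$. Since $h_m\to0$, we have $\langle Bp,w-p\rangle=0$. Passing to the limit in $\langle By,y-z_m\rangle\ge\langle Bz_m,y-z_m\rangle$ yields
$$
\langle By,y-w\rangle\ge\langle Bp,y-w\rangle=\langle Bp,y-p\rangle\ge0,\quad\forall y\in C.
$$
Replace $y$ by $w+t(y-w)$, divide by $t$, and let $t\downarrow0$. Hemicontinuity gives $w\in\mathrm{VI}(C,B)$. Moreover,
$$
\begin{aligned}
\|Sy_m-y_m\|&\le\|Sy_m-S^my_{m-1}\|+\|S^my_{m-1}-S^my_m\|+d_m\\
&\le2L\|y_m-y_{m-1}\|+Ld_{m-1}+d_m\to0.
\end{aligned}
$$
So $w\in F(S)$ by Lemma 2.2, and the claim holds.

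By (d) and (3.12), $\liminf E_n=0$. Hence $\{x_n\}$ has a weak cluster point $\xi\in\Omega$. If $\xi'\in\Omega$ is another one, Step 2 shows that $\langle x_n,\xi-\xi'\rangle$ converges, which forces $\xi'=\xi$. We conclude that
$$
m_j\to\infty\ \text{ and }\ E_{m_j}\to0\quad\Longrightarrow\quad x_{m_j}\rightharpoonup\xi. \tag{3.13}
$$
If the closed bounded subsets of $C$ are compact, a subsequence of $\{x_n\}$ converges strongly to $\xi$, and Step 2 gives $x_n\to\xi$. This proves the last assertion of the theorem. From now on we assume (e).

*Step 4. We show that $R(x_n)\to0$ along the whole sequence.*

Write
$$
x_{n+1}=x_n-\alpha_n'u_n+\pi_n,\qquad\pi_n=\alpha_n'(w_n-z_n)+\alpha_n''(e_n-x_n).
$$
Since $z_n\in C$, we have $\|w_n-z_n\|\le s_n\|Bz_n\|+t_nd_n$. Thus (e) gives, for large $n$,
$$
\|\pi_n\|\le K(\sigma_n+\alpha_n'')\le K(r_n^2+\alpha_n''). \tag{3.14}
$$

Fix $\eta>0$. By (d), $\sum r_i^2=\infty$. So for large $n$ there is a largest $l<n$ with $\sum_{i=l}^{n-1}r_i^2\ge\eta$, and $l\to\infty$ as $n\to\infty$. Choose $m\in\{l,\dots,n-1\}$ minimizing $\|u_m\|/r_m$. Then
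$$
\frac{\|u_m\|^2}{r_m^2}\le\frac1\eta\sum_{i\ge l}\|u_i\|^2\to0,\qquad\sum_{i=m+1}^{n-1}r_i^2<\eta. \tag{3.15}
$$
By (3.11) and $x_{m+1}-z_m\to0$, the numbers $\rho_n=R(x_{m+1})$ tend to zero.

We compare $x_{m+1},\dots,x_n$ with an exact proximal sequence. Set $\bar x_{m+1}=Jx_{m+1}$ and $\bar v_{m+1}=x_{m+1}-\bar x_{m+1}$. For $m<i<n$, set
$$
\bar x_{i+1}=\big(I+\alpha_i'r_i(M+A)\big)^{-1}\bar x_i,\qquad\bar v_{i+1}=\frac{\bar x_i-\bar x_{i+1}}{\alpha_i'r_i}.
$$
Then $\bar v_i\in(M+A)\bar x_i$ and $\|\bar x_i-p\|\le\|x_{m+1}-p\|\le K$. Monotonicity gives $\langle\bar v_i-\bar v_{i+1},\bar v_{i+1}\rangle\ge0$, and so
$$
\|\bar v_n\|\le\dots\le\|\bar v_{m+1}\|=\rho_n\le K. \tag{3.16}
$$

Put $\Delta_i=x_i-\bar x_i$ and $c_i=u_i-r_i\bar v_{i+1}$, so that $\Delta_{i+1}=\Delta_i-\alpha_i'c_i+\pi_i$. We have $\bar v_{i+1}-A\bar x_{i+1}\in M\bar x_{i+1}$. By (3.2), the monotonicity of $M$, and then the monotonicity of $A$,
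$$
\begin{aligned}
\langle c_i,z_i-\bar x_{i+1}\rangle&\ge r_i\langle Ax_i-A\bar x_{i+1},z_i-\bar x_{i+1}\rangle\\
&\ge-r_i\langle Ax_i-A\bar x_{i+1},u_i\rangle\ge-Kr_i\|u_i\|.
\end{aligned}
$$
Now $\Delta_i=(z_i-\bar x_{i+1})+(u_i-\alpha_i'r_i\bar v_{i+1})$. Both $c_i$ and the second summand have norm at most $\|u_i\|+Kr_i$. It follows that
$$
\|\Delta_i-\alpha_i'c_i\|^2\le\|\Delta_i\|^2+K(\|u_i\|^2+r_i^2).
$$
Since $\|\Delta_{i+1}\|^2\le\|\Delta_{i+1}-\pi_i\|^2+2\|\Delta_{i+1}\|\|\pi_i\|$, (3.14) gives
$$
\|\Delta_{i+1}\|^2\le\|\Delta_i\|^2+K(\|u_i\|^2+r_i^2+\alpha_i'').
$$
Summing over $m<i<n$ and using (3.15), we find
$$
\|\Delta_n\|^2\le\rho_n^2+K\eta+K\sum_{i\ge l}(\|u_i\|^2+\alpha_i'').
$$
By (3.16), $R(x_n)\le R(\bar x_n)+\|\Delta_n\|\le\rho_n+\|\Delta_n\|$. Hence $\limsup_nR(x_n)\le\sqrt{K\eta}$. As $\eta$ is arbitrary, $R(x_n)\to0$.

*Step 5. We show that $x_n\rightharpoonup\xi$.*

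Let $x_{n_j}\rightharpoonup q$. By Step 4, $q\in\mathrm{EP}(F,A)$. Since $x_{i+1}-\pi_i=(1-\alpha_i')x_i+\alpha_i'z_i$, (3.10) and (3.14) give, for large $i$,
$$
\|x_{i+1}-q\|^2\le\|x_i-q\|^2+r_i^2\|Ax_i-Ap\|^2+K(\sigma_i+\alpha_i''). \tag{3.17}
$$
Fix $\eta>0$. Let $l_j\ge n_j$ be the first index with $\sum_{i=n_j}^{l_j}\sigma_i\ge\eta$, and let $m_j$ minimize $E_i$ over $n_j\le i\le l_j$. By (3.12),
$$
E_{m_j}\le\frac1\eta\sum_{i\ge n_j}\sigma_iE_i\to0,\qquad\sum_{i=n_j}^{m_j-1}\sigma_i<\eta.
$$
So $x_{m_j}\rightharpoonup\xi$ by (3.13). Summing (3.17) and using (3.9), we obtain
$$
\limsup_{j\to\infty}\big(\|x_{m_j}-q\|^2-\|x_{n_j}-q\|^2\big)\le K\eta.
$$
On the other hand,
$$
\|x_i-q\|^2=\|x_i-\xi\|^2+2\langle x_i-\xi,\xi-q\rangle+\|\xi-q\|^2,
$$
and $\lim_i\|x_i-\xi\|$ exists. So the upper limit above equals $2\|\xi-q\|^2$. Letting $\eta\downarrow0$ gives $q=\xi$. Thus $\xi$ is the only weak cluster point of the bounded sequence $\{x_n\}$. □

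**Remark 3.2** In [5, Theorem 3.1], $A$ and $B$ are $\alpha$- and $\beta$-inverse-strongly monotone, $\sum(k_n-1)<\infty$, $\sum\alpha_n''<\infty$, $\alpha_n'>0$ and $\kappa<\beta_n\le b<1$. Moreover, $\alpha_n$, $r_n$ and $s_n$ stay in compact subintervals of $(0,1)$, $(0,2\alpha)$ and $(0,2\beta)$, respectively. Then (a) and (b) hold. The series in (c) vanishes for $\theta$ close to $1$, by Lemma 2.5(a). Finally $\inf\sigma_n>0$, which gives (d) and (e). So that theorem is a special case of Theorem 3.1.

The monotonicity of residuals in (3.16) is the observation of Brézis and Lions [16]. It need not hold for (3.1) itself, which is why Step 4 uses it only on short windows. Comparison with proximal sequences is a classical technique, surveyed in [23]. Step 5 is in the spirit of the argument of Amemiya and Ando [24] for products of contractions.

The first corollary shows that admissible step sizes always exist.

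**Corollary 3.3** *Let $F,A,B,S,p$ and $\{e_n\}$ be as in Theorem* 3.1, *and assume* (a). *Let $\{r_n\}\subset(0,1]$ be nonincreasing with limit zero, and take $s_n=1-\beta_n=r_n^2$. If*
$$
\sum r_n^2=\infty,\qquad\sum r_n^2\big(\omega_A(r_n)+r_n^2\,\omega_B(r_n^2)+k_n-1\big)<\infty, \tag{3.18}
$$
*then the sequence* (3.1) *converges weakly to a point of $\Omega$. Moreover:*

(i) *such a sequence $\{r_n\}$ always exists, and it can be chosen to depend only on $\omega_A$ and $\{k_n\}$;*

(ii) *if $\int_0^1\omega_A(r)\,\frac{dr}r<\infty$ and $\sum(k_n-1)/n<\infty$, one may take $r_n=n^{-1/2}$.*

*Proof* Here $\beta_n\to1$ and $\sigma_n=r_n^2$, so (b)–(e) hold with $\theta=1/2$.

For (i), choose integers $N_1<N_2<\cdots$ such that $N_j\ge2^j$, $\omega_A(N_j^{-1/2})\le2^{-j}$, and $k_n-1\le2^{-j}$ for $n>N_j$. Divide the positive integers into consecutive blocks of lengths $N_1,N_2,\dots$, and put $r_n^2=1/N_j$ on the $j$th block. Each block contributes $1$ to the first series in (3.18). Since $\omega_B$ is bounded, the $j$th block contributes $O(2^{-j})$ to the second. Part (ii) follows from the integral test and the boundedness of $\omega_B$. □

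In particular, the single choice $r_n=n^{-1/2}$, $s_n=1-\beta_n=1/n$ works whenever $A$ and $B$ satisfy (2.1) for some exponents in $(0,1]$, $\Omega\neq\emptyset$, and $\sum(k_n-1)/n<\infty$. Neither the exponents, nor the constants in (2.1), nor $\kappa$ need be known.

Next we record the case of the forward-backward method.

**Corollary 3.4** *Let $M:H\to2^H$ be maximal monotone. Let $A:H\to H$ be monotone, hemicontinuous, and almost inverse-strongly monotone at some zero of $M+A$. Suppose that $r_n>0$, $\sum r_n^2=\infty$, and $\sum r_n^2\,\omega_A(r_n/(2\theta))<\infty$ for some $\theta\in(0,1)$. Then, for every $x_1\in H$, the sequence*
$$
x_{n+1}=(I+r_nM)^{-1}(x_n-r_nAx_n)
$$
*converges weakly to a zero of $M+A$.*

*Proof* The proof of Theorem 3.1 uses $F$ only through (3.2) and the maximal monotonicity of $M$ and $M+A$. Here $M+A$ is maximal monotone, because $A$ is maximal monotone with full domain [17, Chapter 25]. Take $C=H$, $B=0$, $S=I$, $\alpha_n'=1$ and $s_n=\beta_n=1/2$. Then $v_n$, $g_n$, $h_n$, $d_n$ and $\pi_n$ vanish. Hence (3.12) and (3.14) hold with $\sigma_n$ replaced by $r_n^2$, and the proof applies with this replacement. □

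We now show that the two series conditions on $r_n$ are exact for the class (2.1). Below, $\mathbb C$ is regarded as the Euclidean plane.

**Theorem 3.5** *Fix $\nu\in(0,1)$ and a nonincreasing sequence $\{r_n\}\subset(0,1]$. Let $s_n=1-\beta_n=r_n^2$, $\alpha_n''=0$ and $\alpha_n'=1-\alpha_n\in[\lambda,1]$, where $\lambda>0$. The following are equivalent.*

(i) *For all $H$, $C$ and $x_1\in C$, the sequence* (3.1) *converges weakly to a point of $\Omega$ whenever $F$ satisfies* (A1)–(A4), *$A$ and $B$ are inverse monotone of order $\nu$, $S$ is an asymptotically strict pseudocontraction with $\sum(k_n-1)<\infty$, and $\Omega\ne\emptyset$.*

(ii) *$\sum r_n^2=\infty$ and $\sum r_n^{2/(1-\nu)}<\infty$.*

*For $r_n=n^{-a}$, this means $(1-\nu)/2<a\le1/2$.*

*Proof* Lemma 2.5(b) and Corollary 3.3 show that (ii) implies (i). For the converse, take $B=0$ and $S=I$, so that $x_{n+1}=\alpha_nx_n+\alpha_n'z_n$.

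Suppose first that $\sum r_n^2<\infty$. We use the classical rotation example: $C=H=\mathbb C$, $A=0$ and $F(x,y)=\langle\mathrm ix,y-x\rangle$. Then $\Omega=\{0\}$ and
$$
x_{n+1}=\frac{1+\mathrm i\alpha_nr_n}{1+\mathrm ir_n}\,x_n,\qquad|x_{n+1}|^2\ge\frac{|x_n|^2}{1+r_n^2}.
$$
So $x_n\not\to0$ if $x_1\ne0$, and (i) fails.

Suppose now that $\sum r_n^{2\mu}=\infty$, where $\mu=1/(1-\nu)$. Put
$$
c=\nu/2,\qquad\gamma=(\lambda c/2)^\mu,\qquad\varepsilon=\tfrac14(c\gamma^\nu)^{1-\nu}.
$$
Let $H=\mathbb C\times\mathbb R$ and $C=\mathbb C\times[1,\infty)$. Let $N(\xi)=|\xi|^{\nu-1}\xi$, with $N(0)=0$, and define
$$
A(\xi,t)=\big((1+\mathrm ic)N(\xi),0\big),\qquad g(\xi,t)=\varepsilon|\xi|^{1+\nu}t^{-\nu},\qquad F(x,y)=g(y)-g(x).
$$
The function $g$ is continuously differentiable. It is convex, being the perspective of $\varepsilon|\xi|^{1+\nu}$. Thus $F$ satisfies (A1)–(A4), and $\{0\}\times[1,\infty)\subset\Omega$.

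We check that $A$ is of order $\nu$. At $\xi\ne0$, the derivative of $N$ is symmetric, with eigenvalues $\nu|\xi|^{\nu-1}$ and $|\xi|^{\nu-1}$. Let $h\neq0$ and let the segment $[\xi,\xi+h]$ avoid $0$. Put
$$
D=N(\xi+h)-N(\xi),\qquad m=\int_0^1|\xi+sh|^{\nu-1}\,ds.
$$
Then $|D|\le m|h|$ and $\langle D,h\rangle\ge\nu m|h|^2\ge\nu|D||h|$. Since $|\xi+sh|\ge|s-s_0||h|$ for some real $s_0$, we have $m\le(2/\nu)|h|^{\nu-1}$, and so $|h|\ge(\nu|D|/2)^{1/\nu}$. Therefore
$$
\langle(1+\mathrm ic)D,h\rangle\ge\tfrac\nu2|D||h|\ge\big(\tfrac\nu2|D|\big)^{1+1/\nu}.
$$
By continuity this holds for all $\xi$ and $h$, which proves (2.1).

Write $x_n=(\xi_n,a_n)$ and $z_n=(\zeta_n,b_n)$, and start at $x_1=(\gamma,1)$. Put $\xi_n'=\xi_n-r_n(1+\mathrm ic)N(\xi_n)$. The point $z_n$ minimizes $g(z)+\frac1{2r_n}\|z-(\xi_n',a_n)\|^2$ over $C$. The derivative of this function in the last coordinate is nonpositive on the boundary of $C$, so its full gradient vanishes at $z_n$. That is,
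$$
\zeta_n+r_n\varepsilon(1+\nu)b_n^{-\nu}N(\zeta_n)=\xi_n',\qquad b_n=a_n+r_n\varepsilon\nu|\zeta_n|^{1+\nu}b_n^{-1-\nu}. \tag{3.19}
$$

We prove by induction that $|\xi_n|\ge\gamma r_n^\mu$. This is true for $n=1$. Assume it for $n$. Taking the imaginary part of $\xi_n'/\xi_n$ and using $1+\nu\mu=\mu$, we get
$$
|\xi_n'|\ge cr_n|\xi_n|^\nu\ge c\gamma^\nu r_n^\mu.
$$
By (3.19), $\zeta_n=\vartheta_n\xi_n'$ with $0<\vartheta_n<1$, and
$$
1\le\vartheta_n+2\varepsilon r_n|\xi_n'|^{\nu-1}\le\vartheta_n+\tfrac12.
$$
So $\vartheta_n\ge1/2$. Since $\xi_{n+1}=\alpha_n\xi_n+\alpha_n'\vartheta_n\xi_n'$, the imaginary part of $\xi_{n+1}/\xi_n$ gives
$$
|\xi_{n+1}|\ge\tfrac{\lambda c}2\,r_n|\xi_n|^\nu\ge\gamma r_n^\mu\ge\gamma r_{n+1}^\mu.
$$
This completes the induction. It also shows that $|\zeta_n|\ge\frac12c\gamma^\nu r_n^\mu$ for all $n$.

The sequence $\{a_n\}$ is nondecreasing, because $a_{n+1}-a_n=\alpha_n'(b_n-a_n)$. If it were bounded, $\{b_n\}$ would be bounded too. Then (3.19) would give, for some $c_1>0$,
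$$
a_{n+1}-a_n\ge c_1r_n^{1+\mu(1+\nu)}=c_1r_n^{2\mu},
$$
contradicting $\sum r_n^{2\mu}=\infty$. Hence $a_n\to\infty$, and (i) fails. □

We close with two examples. The first shows that the hypothesis $\omega_A(0+)=0$ cannot be replaced by $\omega_A(0+)\le\varepsilon^2$, however small $\varepsilon>0$ is.

**Example 3.6** Let $C=H=\mathbb C$, $F=0$, $B=0$, $S=I$ and $Ax=\mathrm i\varepsilon x$. Then $A$ is monotone and Lipschitz continuous, $\Omega=\{0\}$, and $\omega_A\equiv\varepsilon^2$. If $\alpha_n''=0$ and $\alpha_n+\alpha_n'=1$, then $x_{n+1}=(1-\mathrm i\varepsilon\alpha_n'r_n)x_n$. So $|x_n|\ge|x_1|$ for every choice of step sizes.

The second shows that (e) cannot be omitted in infinite dimensions, even for linear data with $A=0$ and $B$ inverse-strongly monotone.

**Example 3.7** Let $C=H$ have the orthonormal basis $\{b_k:k\in\mathbb Z\}\cup\{f_j,f_j':j\ge1\}$, and put $\varepsilon_j=2^{-j}/100$. We define two bounded skew operators $\Lambda$ and $Q$.

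On the closed span of the $b_k$, identify $b_k$ with $e^{\mathrm ikt}$, $|t|<\pi$, and let $\Lambda$ be multiplication by $-\mathrm it$. This operator preserves real coefficient sequences, and $e^{-\Lambda}b_k=b_{k+1}$. On the other basis vectors put
$$
\Lambda f_1=0,\qquad\Lambda f_j'=-\varepsilon_{j+1}f_{j+1},\qquad\Lambda f_{j+1}=\varepsilon_{j+1}f_j'.
$$
Define $Q$ by $Qb_0=0$ and
$$
Qf_j=-\varepsilon_jb_{-j},\quad Qb_{-j}=\varepsilon_jf_j,\quad Qb_j=-\varepsilon_jf_j',\quad Qf_j'=\varepsilon_jb_j.
$$
Take $F(x,y)=\langle\Lambda x,y-x\rangle$, $A=0$, $B=Q-Q^2$ and $S=I$. Since $\|Bx\|^2\le2\|Qx\|^2=2\langle Bx,x\rangle$, the mapping $B$ is $\frac12$-inverse-strongly monotone. Its kernel is $\mathbb Rb_0$ and $\Lambda b_0\ne0$, so $\Omega=\{0\}$.

Let $\alpha_n'=1$ and $\beta_n=1/2$. Then $x_{n+1}=T(r_n,s_n)x_n$, where
$$
T(r,s)=(I-sB)(I+r\Lambda)^{-1}.
$$
This operator is nonexpansive for $s\le1/2$. For fixed $t>0$, as $N\to\infty$,
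$$
T(t/N,N^{-2})^N\to e^{-t\Lambda},\qquad T(N^{-2},t/N)^N\to e^{-tB}
$$
in operator norm.

Start at $x_1=f_1$ and choose the step sizes in rounds, always with $s_n\le1/2$. Round $j$ begins with one step with $r_n=s_n=1/2$, which moves $f_j$ by at most $2\varepsilon_j$. It continues with five finite blocks of steps that approximate, within $\varepsilon_j$ in operator norm, the operators
$$
e^{-\pi B/(2\varepsilon_j)},\quad e^{-j\Lambda},\quad e^{-j\Lambda},\quad e^{-\pi B/(2\varepsilon_j)},\quad e^{-\pi\Lambda/(2\varepsilon_{j+1})},
$$
in this order. On the planes spanned by $\{f_j,b_{-j}\}$ and by $\{b_j,f_j'\}$, the first of these is a quarter turn multiplied by $e^{-\pi\varepsilon_j/2}$. Hence the five blocks carry out the moves
$$
f_j\to b_{-j}\to b_0\to b_j\to f_j'\to f_{j+1},
$$
each with error at most $3\varepsilon_j$.

By nonexpansivity, the accumulated error never exceeds $17\sum_j\varepsilon_j<1/5$. So one subsequence of $\{x_n\}$ stays within $1/5$ of $b_0$, and another stays within $1/5$ of the weakly null sequence $\{f_j\}$. Therefore $\{x_n\}$ does not converge weakly. Yet (a)–(c) hold with $\theta=1/2$, and (d) holds because $\sigma_n=1/4$ at the start of every round after the first.

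## References

1. Facchinei, F, Pang, JS: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
2. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
3. Takahashi, W, Toyoda, M: Weak convergence theorems for nonexpansive mappings and monotone mappings. J. Optim. Theory Appl. **118**, 417-428 (2003)
4. Kim, TH, Xu, HK: Convergence of the modified Mann's iteration method for asymptotically strict pseudo-contractions. Nonlinear Anal. **68**, 2828-2836 (2008)
5. Hao, Y: Weak convergence theorems of a hybrid algorithm in Hilbert spaces. J. Inequal. Appl. **2014**, 378 (2014)
6. Peng, JW, Yao, JC: Weak convergence of an iterative scheme for generalized equilibrium problems. Bull. Aust. Math. Soc. **79**, 437-453 (2009)
7. Tseng, P: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431-446 (2000)
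8. Malitsky, Y, Tam, MK: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. **30**, 1451-1472 (2020)
9. Muñoz García, F, Roldán, F: Forward-reflected-backward algorithm with linesearch. arXiv:2607.20113 (2026)
10. Atenas, F, Briceño-Arias, L, Guerrero, P, Roldán, F: Primal-dual line search for splitting algorithms beyond Lipschitz continuity. arXiv:2611.37894 (2026)
11. Bello Cruz, JY, Nghia, TTA: On the convergence of the forward-backward splitting method with linesearches. Optim. Methods Softw. **31**, 1209-1238 (2016)
12. Salzo, S: The variable metric forward-backward splitting algorithm under mild differentiability assumptions. SIAM J. Optim. **27**, 2153-2181 (2017)
13. Passty, GB: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J. Math. Anal. Appl. **72**, 383-390 (1979)
14. Bruck, RE: An iterative solution of a variational inequality for certain monotone operators in Hilbert space. Bull. Am. Math. Soc. **81**, 890-892 (1975)
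15. Bello Cruz, JY, Iusem, AN: Convergence of direct methods for paramonotone variational inequalities. Comput. Optim. Appl. **46**, 247-263 (2010)
16. Brézis, H, Lions, PL: Produits infinis de résolvantes. Isr. J. Math. **29**, 329-345 (1978)
17. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
18. Qihou, L: Convergence theorems of the sequence of iterates for asymptotically demicontractive and hemicontractive mappings. Nonlinear Anal. **26**, 1835-1842 (1996)
19. Liu, L, Moursi, WM, Vanderwerff, J: Strongly nonexpansive mappings revisited: uniform monotonicity and operator splitting. arXiv:2205.09040 (2022)
20. Devolder, O, Glineur, F, Nesterov, Y: First-order methods of smooth convex optimization with inexact oracle. Math. Program. **146**, 37-75 (2014)
21. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117-136 (2005)
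22. Aoyama, K, Kimura, Y, Takahashi, W: Maximal monotone operators and maximal monotone functions for equilibrium problems. J. Convex Anal. **15**, 395-409 (2008)
23. Peypouquet, J, Sorin, S: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. **17**, 1113-1163 (2010)
24. Amemiya, I, Ando, T: Convergence of random products of contractions in Hilbert space. Acta Sci. Math. (Szeged) **26**, 239-244 (1965)
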